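# Prescribing the fixed points of competitive threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indices of the fixed points of a nondegenerate competitive threshold-linear network (TLN) sum to $+1$. We prove several converses to this parity theorem. The main one concerns almost every family of $M\le cn^2$ subsets of $n$ neurons, with $M$ odd, and every assignment of indices that sums to $+1$. We construct a competitive TLN whose fixed points have exactly these supports on the $n$ neurons and exactly these indices, with those of index $+1$ stable. It has no other fixed points, stable or unstable. It uses 18 auxiliary neurons, of which 3 are active and 15 are silent at every fixed point. The order $n^2$ is optimal. We also show that a set of fixed points of a given TLN can be made the entire fixed point set of a larger TLN if and only if its indices sum to $+1$. In particular, the nonempty faces of a simplicial complex are the fixed point supports of some competitive TLN if and only if the complex has Euler characteristic one.

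## 1. Introduction

A threshold-linear network (TLN) describes the firing rates of $N$ recurrently connected neurons by the equations

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^N W_{ij}x_j+b_i\Big]_+,\qquad i=1,\dots,N,\tag{1.1}$$

where $[y]_+=\max\{y,0\}$. We consider *competitive* networks, in which $W_{ij}\le0$, $W_{ii}=0$ and $b_i>0$. The *support* of a fixed point is its set of active neurons, and $\operatorname{FP}(W,b)$ denotes the family of all such supports. Stable fixed points serve as models of stored memories, while unstable ones are associated with basin boundaries and with oscillatory attractors [1, 2].

Curto, Geneson and Morrison [1] developed tools for computing $\operatorname{FP}(W,b)$ from the network. These include two constraints that hold whatever the connectivity. The indices of the fixed points sum to $+1$ (*parity*), and supports that differ in one neuron have opposite indices (*alternation*). This raises the inverse problem. Which families occur as $\operatorname{FP}(W,b)$, and how much more than parity do they have to satisfy?

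The possible families are known for networks of at most three neurons [3], and the graphs that force a single family are classified in [4]. For larger networks, work on the inverse problem has concentrated on permitted sets and stable fixed points. Symmetric networks can encode a code in their permitted sets, usually along with spurious states [5]. Their stable supports form an antichain, which can be the set of maximal cliques of any graph [6]. Without symmetry, a stable support need not be minimal [7]. None of these results prescribes the whole of $\operatorname{FP}(W,b)$ for a general list of patterns. For comparison, a network of $n$ binary neurons can hold only $O(n)$ random patterns as fixed points, even when spurious ones are tolerated [8].

In this paper we show that, for typical families of up to $cn^2$ subsets of $n$ neurons, parity is the only constraint once 18 auxiliary neurons are available (Theorem 3.1). Each auxiliary neuron has the same on/off state at all fixed points. Thus a competitive TLN can store quadratically many random patterns as stable supports, with the saddles prescribed as well and with no further fixed points. The linear bound for binary networks does not apply, because the firing rates on a support are free. Beyond $(1+o(1))n^2$ sets, almost no family can be realized in this way (Theorem 3.2). We also prove converses to parity that involve no randomness and use more neurons (Theorems 3.4 and 3.6), and we transfer them to networks defined by directed graphs (Proposition 3.7).

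Feedforward networks are known to memorize $M$ values with $O(\sqrt M)$ hidden units [9]. In such a network, however, the computation dictates which hidden units are active. In Theorem 3.1 all but 18 neurons must display the prescribed random bits, so the same neurons have to hold the data, verify it, and suppress every other fixed point. Arranging this is the main task of the proof.

Section 2 collects background, and Section 3 states the results. Section 4 shows how to turn a feedforward circuit into a competitive TLN. Sections 5 and 6 prove Theorems 3.1 and 3.4.

## 2. Fixed points of TLNs

### 2.1. Some background

We write $[n]=\{1,\dots,n\}$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $A_\sigma$ is a principal submatrix of $A$. For $i\in\sigma$, let $s_i^\sigma$ be the determinant of $I-W_\sigma$ with column $i$ replaced by $b_\sigma$. A network is *nondegenerate* if all the $s_i^\sigma$ and all the $\det(I-W_\sigma)$ are nonzero. **From now on, a TLN is a competitive, nondegenerate network.** Rescaling the rates lets us take $b=\mathbf 1$ without affecting supports or stability.

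A TLN has at most one fixed point per support. Its *index* is $\operatorname{idx}(\sigma)=\operatorname{sgn}\det(I-W_\sigma)$, which equals $(-1)^k$ at a hyperbolic fixed point with $k$ unstable directions. We use three facts from [1]; see also [2] for the first.

- **Parity.** $\sum_{\sigma\in\operatorname{FP}(W,b)}\operatorname{idx}(\sigma)=1$.
- **Alternation.** If $k\notin\sigma$ and both $\sigma$ and $\sigma\cup\{k\}$ are in $\operatorname{FP}(W,b)$, their indices are opposite.
- **Sign conditions.** The signs of the $s_i^\sigma$ determine $\operatorname{FP}(W,b)$.

Call a fixed point with support $\sigma$ *regular* if $I-W_\sigma$ is invertible and every inactive neuron is strictly below threshold. All fixed points of a TLN are regular.

**Lemma 2.1** (persistence). *Suppose all fixed points of a competitive, possibly degenerate, network are regular. Then every sufficiently close competitive network has the same fixed point supports.*

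*Proof.* Each regular fixed point persists with the same support. All fixed points satisfy $0\le x\le b$. By compactness, every fixed point of a nearby network is therefore close to one of the original fixed points, and so has its support. ∎

### 2.2. Equilibria on the simplex

Let $\Delta=\{p\ge0:\sum_i p_i=1\}$. A point $p\in\Delta$ is an *equilibrium* of a payoff function $\pi:\Delta\to\mathbb R^N$ if $\pi_i(p)=\max_j\pi_j(p)$ whenever $p_i>0$. It is *strict* if the maximum is attained only on the support of $p$. We identify a matrix $P$ with the payoff $p\mapsto Pp$. Multiplying $P$ by a positive number, or adding a constant to one of its columns, does not change the equilibria.

The *linearization* at an equilibrium with support $\sigma$ is the map $\Pi\,(D\pi)_\sigma$ on $\mathbf 1^\perp\subset\mathbb R^\sigma$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma 2.2.** *(a) For a competitive, possibly degenerate, network with $b=\mathbf 1$, the map $x\mapsto x/\sum_i x_i$ is a bijection from the fixed points to the equilibria of $W-I$.*

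*(b) Let $\pi$ be affine, and suppose all its equilibria are strict and have hyperbolic linearizations. Then there is a TLN whose fixed points have the same supports as these equilibria, are hyperbolic, and have the same numbers of unstable directions.*

*Proof.* (a) A vector $x\ge0$ is a fixed point exactly when $(W-I)x\le-\mathbf 1$, with equality on the support. At an equilibrium of $W-I$ the maximal payoff is negative, so exactly one positive multiple of it satisfies this condition.

(b) Write $\pi(p)=Pp$ on $\Delta$, and add constants to the columns so that $P_{ii}=0$. This does not change the linearizations. For small $\epsilon>0$, the matrix $W=I-J+\epsilon P$ is competitive, and $W-I$ has the same equilibria as $P$.

At a fixed point with support $\sigma$, the eigenvalues of the Jacobian are those of $-J_\sigma+\epsilon P_\sigma$, together with copies of $-1$. One of the former is close to $-|\sigma|$. The others are $\epsilon\lambda+o(\epsilon)$, where $\lambda$ runs over the eigenvalues of the linearization. Hence all fixed points are regular and of the required type. By Lemma 2.1, a small generic perturbation makes the network nondegenerate and preserves these properties. ∎

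## 3. Converses to parity

### 3.1. Typical families

Our main result is the following. Its proof is given in Section 5.

**Theorem 3.1** (quadratic realization). *Let $M\le10^{-6}n^2$ be odd, and let $\mathcal F$ be a uniformly random family of $M$ subsets of $[n]$. With probability $1-e^{-\Omega(n)}$, the following holds for every function $\varepsilon:\mathcal F\to\{\pm1\}$ with $\sum_\sigma\varepsilon(\sigma)=1$. There is a TLN on $n+18$ neurons such that*

$$\operatorname{FP}(W,b)=\{\sigma\cup\alpha:\sigma\in\mathcal F\},\qquad \alpha=\{n+1,n+2,n+3\}.$$

*The fixed point for $\sigma$ is stable if $\varepsilon(\sigma)=+1$, and is a saddle with one unstable direction if $\varepsilon(\sigma)=-1$.*

The order $n^2$ cannot be improved, even with $o(n)$ auxiliary neurons in arbitrary states.

**Theorem 3.2** (counting bound). *At most $2^{N^3+3N^2}$ families occur as $\operatorname{FP}(W,b)$ for a TLN on $N$ neurons. Consequently, fix $\eta>0$, and let $N=n+o(n)$ and $(1+\eta)n^2\le M\le2^{n-1}$. Then only a vanishing fraction of the families of $M$ subsets of $[n]$ have the form $\{\sigma\cap[n]:\sigma\in\operatorname{FP}(W,b)\}$ for a TLN on $N$ neurons.*

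*Proof.* Warren's theorem [10] states that $P\ge V$ polynomials of degree at most $D$ in $V$ real variables take at most $(4eDP/V)^V$ sign vectors in $\{\pm1\}^P$. Apply it to the $s_i^\sigma$, with $P=N2^{N-1}$, $D=N$ and $V=N^2$. By the sign conditions, this gives the first claim. (The same count is made for complementarity problems in [11].) The second follows because $\binom{2^n}{M}\ge2^{(1+\eta-o(1))n^3}$ in the stated range. ∎

Together, the two theorems determine the size of the repertoire.

**Corollary 3.3.** *The number of distinct families $\operatorname{FP}(W,b)$ of TLNs on $N$ neurons is $2^{\Theta(N^3)}$.*

### 3.2. Arbitrary families

Theorem 3.1 cannot hold for every family, because of alternation. The next results apply without a genericity assumption. The first describes exactly which fixed points of a subnetwork can be left as the only fixed points of a larger network.

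**Theorem 3.4** (survival). *Let $(W,b)$ be a TLN and let $\mathcal F\subseteq\operatorname{FP}(W,b)$. There is a TLN $(W',b')$ that contains $(W,b)$ as a subnetwork and has $\operatorname{FP}(W',b')=\mathcal F$ if and only if*

$$\sum_{\sigma\in\mathcal F}\operatorname{idx}(\sigma)=1.$$

The added neurons are silent at every fixed point, so the surviving fixed points keep their rates and their stability. The case $|\mathcal F|=1$ is the analogue of a known result in game theory: a regular equilibrium has index $+1$ exactly when it can be made unique by adding strategies [12, 13, 14]. Our proof, in Section 6, uses Hopf's extension theorem, as does [14].

**Corollary 3.5** (Euler characteristic). *Let $\mathcal F$ be a family of nonempty subsets of $[n]$. If $\sum_{\sigma\in\mathcal F}(-1)^{|\sigma|-1}=1$, then $\mathcal F=\operatorname{FP}(W,b)$ for a TLN on some number $N\ge n$ of neurons. If $\mathcal F$ is the set of nonempty faces of a simplicial complex, this condition is also necessary.*

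*Proof.* In the TLN with $b=\mathbf 1$ and $W_{ij}=-2$ for $i\ne j$, every nonempty $\sigma$ is a support, with index $(-1)^{|\sigma|-1}$ [1, Rule 3]. Now apply Theorem 3.4. Conversely, singletons always have index $+1$. If the supports form a complex, alternation forces $\operatorname{idx}(\sigma)=(-1)^{|\sigma|-1}$, and parity gives the condition. ∎

For example, every triangulation of the real projective plane occurs as $\operatorname{FP}(W,b)$, and no triangulation of a sphere does.

If the auxiliary neurons may change state from one fixed point to another, a much simpler construction than that of Theorem 3.1 handles every family.

**Theorem 3.6** (interneurons). *Let $\mathcal F$ be any family of $M$ subsets of $[n]$, and let $\varepsilon:\mathcal F\to\{\pm1\}$ have sum $1$. There is a TLN on at most $n+7\sqrt M+10$ neurons for which $\sigma\mapsto\sigma\cap[n]$ is a bijection from $\operatorname{FP}(W,b)$ to $\mathcal F$. Its fixed points are stable or are saddles according to $\varepsilon$, as in Theorem 3.1.*

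We prove this in Section 4.3.

### 3.3. Networks defined by graphs

The combinatorial network of a simple directed graph $G$ has uniform input and $W_{ii}=0$. For $i\ne j$, it has $W_{ij}=-1+\epsilon$ if $j\to i$, and $W_{ij}=-1-\delta$ otherwise. The parameters are *legal* if $\delta>0$ and $0<\epsilon<\delta/(1+\delta)$. We write $\operatorname{FP}(G)$ for its family of supports.

**Proposition 3.7.** *For every TLN on $N$ neurons, there are an integer $m$ and a graph $G$ on $[N]\times\mathbb Z_m$ such that, for all legal parameters,*

$$\operatorname{FP}(G)=\{\sigma\times\mathbb Z_m:\sigma\in\operatorname{FP}(W,b)\}.$$

*Proof.* Let $A_{ij}=1$ if $j\to i$ and $A_{ij}=0$ otherwise, and put $q=\delta/(\epsilon+\delta)\in(0,1)$. By Lemma 2.2(a), the fixed points for $G$ correspond to the equilibria of $A+qI$.

Let $m=2d+1$, and consider the tournament on $\mathbb Z_m$ in which $i$ receives edges from $i-1,\dots,i-d$. Its payoffs satisfy

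$$\pi_{i+1}-\pi_i=(1-q)p_i+qp_{i+1}-p_{i-d}.$$

At an equilibrium, $p_i>0$ therefore implies $p_{i-d}>0$. Since $\gcd(d,m)=1$, the support is full and all these differences vanish. The set on which $p$ is maximal is then closed under adding $d$, so $p$ is uniform.

By Lemma 2.1 we may assume that $b=\mathbf 1$ and $W_{ij}<0$ for $i\ne j$. Choose $\gamma>0$ so that $Q_{ij}=\frac12+\gamma(W_{ij}+1)$ lies in $(0,1)$ for all $i\ne j$. Replace each neuron by a copy of the tournament. For $i\ne j$, choose $\lfloor mQ_{ij}\rfloor$ nodes of copy $j$, and let them send edges to every node of copy $i$.

All nodes of a copy receive the same outside input, so an equilibrium is constant on each copy. The totals of the copies range over the equilibria of the matrix $Q'$ with $Q'_{ij}=\lfloor mQ_{ij}\rfloor/m$ and $Q'_{jj}=(d+q)/m$. These are the equilibria of $W'-I$, where $W'_{ii}=0$ and $W'_{ij}=-1+(Q'_{ij}-Q'_{jj})/\gamma$. As $m\to\infty$, we have $W'\to W$ uniformly in $q$, and Lemma 2.1 applies. ∎

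With Theorem 3.6, this shows that every family of odd cardinality is obtained, bijectively and for all legal parameters, by restricting some $\operatorname{FP}(G)$ to a set of nodes.

## 4. Circuits

### 4.1. From circuits to TLNs

A *circuit* with input $z$ is a list of *units* $x_j=[a_j]_+$, where $a_j$ is an affine function of $z,x_1,\dots,x_{j-1}$. A *signal* is any affine function of $z$ and the units. In particular, $[-a_j]_+=x_j-a_j$ and $|a_j|=2x_j-a_j$ are signals. A set of units *displays* a sign vector $\xi$ at $z$ if $\xi_ja_j(z)>0$ for each of them. We encode a subset by the sign vector that is $+1$ on its elements.

**Lemma 4.1** (closing the loop). *Let $\Phi:\mathbb R^2\to\mathbb R^2$ be a pair of signals of a circuit, and let $T$ be a closed equilateral triangle centered at $0$. Assume that:*

1. *$\langle\Phi(z),z\rangle<0$ for all $z\in T\setminus\operatorname{int}(\frac12T)$;*
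2. *at each zero of $\Phi$ in $T$, no $a_j$ vanishes and $D\Phi$ is hyperbolic.*

*Then there is a TLN, on the units together with a set $\alpha$ of three more neurons, whose fixed points correspond bijectively to the zeros of $\Phi$ in $T$. The fixed point for $z$ has support $\alpha\cup\{j:a_j(z)>0\}$. It is hyperbolic, with as many unstable directions as $D\Phi(z)$.*

*Proof.* Rescale unit $j$ by $\eta^j$. This makes all coefficients of all the $a_j$ of size $O(\eta)$, and leaves $\Phi$ unchanged as a function of $z$. We first fix a small $\eta$ and then a small $\kappa>0$.

Let $v_a$, for $a\in\alpha$, be the vertices of $T$. On the simplex with coordinates $(x_a,x_j)$, put $z(x)=\sum_a x_av_a$. Let $\widehat\Phi(x)$ be the affine expression for $\Phi$, evaluated at $z(x)$ and the coordinates $x_j$. Define affine payoffs

$$\pi_j(x)=a_j(x)-x_j,\qquad \pi_a(x)=\kappa\langle v_a,\widehat\Phi(x)\rangle.$$

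Consider an equilibrium with maximal payoff $\lambda$. Since $\sum_a v_a=0$, we have $\lambda\ge0$. Hence $x_j=[a_j(x)-\lambda]_+=O(\eta)$, and $X=\sum_a x_a>\frac12$. It follows that $\lambda=\max_a\pi_a=O(\kappa)$. By induction over the units, $\widehat\Phi(x)=\Phi(z)+O(\kappa)$.

The equilibrium conditions on $\alpha$ say that $z$ maximizes $\langle\cdot,\widehat\Phi(x)\rangle$ over the triangle $XT$. In particular, $\langle z,\widehat\Phi(x)\rangle\ge0$. For small $\kappa$, assumption 1 forces $z\in\operatorname{int}(\frac12T)$. The maximizer is thus interior, so $\widehat\Phi(x)=0$ and $\lambda=0$. The $x_j$ therefore take their circuit values, and $\Phi(z)=0$. Conversely, each zero of $\Phi$ in $T$ gives exactly one equilibrium, which is strict and has the stated support.

Write the linearization there as $L_0+\kappa L_1$. If the $a_j$ were identically zero, $L_0$ would be symmetric and negative semidefinite, with a two-dimensional kernel. For small $\eta$, all but at most two eigenvalues of $L_0$ therefore have negative real part.

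Let $E\subset\mathbf 1^\perp$ be the plane on which $D\pi_j=0$ for all active units $j$. The linear map $z$ takes $E$ isomorphically to $\mathbb R^2$. Moreover, $L_0E=0$ and $z\circ L_0=0$. Thus $L_0$ is block diagonal for the splitting $E\oplus\ker z$, with first block zero and second block stable. In the coordinate $z$, the first diagonal block of $L_1$ is

$$\sum_a v_av_a^{\top}D\Phi=c\,D\Phi,\qquad c>0.$$

The two small eigenvalues of $L_0+\kappa L_1$ are therefore $\kappa c$ times those of $D\Phi$, up to $o(\kappa)$. Lemma 2.2(b) completes the proof. ∎

### 4.2. Folding chains

A *folding chain* of length $m$ has input $u_0$, units $[u_{j-1}]_+$, and signals

$$u_j=2|u_{j-1}|-1,\qquad j=1,\d,m.$$

Here $j$ runs from $1$ to $m$. This is the familiar iterated tent map, which is used in [15, 16] to extract many bits from one real number.

For each $\xi\in\{\pm1\}^m$ there is an input $u(\xi)\in(-1,1)$ at which the chain displays $\xi$. To find it, start from $u_m=0$ and put $u_{j-1}=\xi_j(1+u_j)/2$. We call $u(\xi)$ the *code* of $\xi$. Near this input,

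$$\partial u_j/\partial u_0=2^j\xi_1\cdots\xi_j.\tag{4.1}$$

### 4.3. Lookup tables

The next lemma is a version of the square-root memorization of [9]. A circuit has *three layers* if its units fall into three consecutive groups, with no connections inside a group.

**Lemma 4.2** (lookup). *Let $M$ be odd, let $k=\lfloor\sqrt M\rfloor+1$, and let $t_1,\dots,t_M\in\mathbb R$. There is a three-layer circuit with input $s$ and $7k$ units, whose layer sizes depend only on $M$, with signals $\omega$ and $\ell$ such that:*

1. *$\omega(s)+s$ and $\ell(s)$ are bounded, and the zeros of $\omega$ are exactly $1,\dots,M$;*
2. *if $\mu\in[M]$ and $|s-\mu|\le\frac14$, then $\omega(s)=(-1)^\mu(s-\mu)$ and $\ell(s)=t_\mu$;*
3. *no unit is at threshold when $s\in[M]$.*

*Proof.* With $k+1$ units we can compute a function $Z$ that equals $\operatorname{dist}(\cdot,2\mathbb Z)$ on $[0,k]$. Then $Z(kZ(r/k))=\operatorname{dist}(r,2\mathbb Z)$ on $[0,k^2]$. Let $r$ be $s-\frac12$ clipped to $[0,M]$, which takes two units, and put

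$$\omega(s)=\tfrac12-Z(kZ(r/k))+r-(s-\tfrac12).$$

For $\ell$, write $\mu=ka+b$ with $0\le a,b<k$. Let $S$ be the two-unit ramp that rises from $0$ at $-\frac34$ to $1$ at $-\frac14$. The first layer computes $S(s-ka)$ for $1\le a<k$. Their successive differences, with the constants $1$ and $0$ at the two ends, give signals $\chi_0,\dots,\chi_{k-1}\in[0,1]$. These indicate the first digit of $\mu$ when $|s-\mu|\le\frac14$.

Put $s'=s-k\sum_{a=1}^{k-1}S(s-ka)$. In the same way, the second layer computes the ramps $S(s'-b)$ and gives indicators $\chi'_b$ of the second digit. Set unused table entries to zero, take $C>\max_\mu|t_\mu|$, and define

$$\ell=-C+\sum_b\Big[\sum_a(t_{ka+b}+C)\chi_a-2C(1-\chi'_b)\Big]_+.$$

The three properties can be read from these formulas. We have used $2k+4$ units for $\omega$ and $5k-4$ for $\ell$. ∎

*Proof of Theorem 3.6.* Order $\mathcal F$ so that $\varepsilon(\sigma_\mu)=(-1)^{\mu-1}$, and let $t_\mu$ be the code of $\sigma_\mu$. Feed $\ell(s)$ into a folding chain on the neurons $[n]$. Now apply Lemma 4.1 to $\Phi(s,t)=(\omega(s),-t)$ and a large triangle. This uses $n+7k+3$ neurons. ∎

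## 5. Proof of Theorem 3.1 (quadratic realization)

Let $\xi^1,\dots,\xi^M\in\{\pm1\}^n$ encode the members of $\mathcal F$; we call them the *patterns*. We may sample them independently, since a repetition has probability at most $M^22^{-n}$. Put $m=\lfloor n/17\rfloor$, so that $M\le m^2/1000$ for large $n$. Divide $[n]$ into three parts.

- The **memory** consists of a *tree group* and eleven *reader groups* of size $m$. The tree group is the set of internal nodes of a complete binary tree whose number of leaves lies in $(m/2,m]$.
- Two **slope circuits** each consist of two groups of size $m$.
- The **table** consists of the remaining neurons, of which there are at least $m$.

We will build a field $\Phi(s,t)$ to which Lemma 4.1 applies. As $t$ varies, the memory runs through all of its sign vectors, recognizes the prescribed ones, and retrieves ten real numbers for each. Near the recognized points, the slope circuits create zeros of the required type. Elsewhere, the table supplies a field with no zeros. The table is not needed near the recognized points, so there we can make it display the patterns.

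### 5.1. Properties of random patterns

Read the sign at each tree node as a pointer to one of its two children. Following the pointers from the root leads to a leaf $i(\xi)$. The patterns that lead to the same leaf form a *bucket*.

**Lemma 5.1.** *With probability $1-e^{-\Omega(n)}$, the following statements hold.*

*(a) The restrictions of the patterns to the tree group are distinct. Their restrictions to any reader group are distinct up to sign.*

*(b) Restrict the patterns of any bucket to any reader group. The resulting vectors are linearly independent, and their span contains no sign vectors other than themselves and their negatives. They are all orthogonal to a common vector with positive entries.*

*(c) For either slope circuit, let $\zeta,\zeta'$ denote the restrictions of a pattern to its two groups. The $M$ matrices*

$$\big(\zeta'_{j+1}\cdots\zeta'_m\;\zeta_1\cdots\zeta_i\big)_{0\le j<m,\ 1\le i\le m}$$

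*are linearly independent.*

*Proof.* We use repeatedly that a subspace of codimension $r$ contains at most a $2^{-r}$ fraction of the sign vectors. Part (a) is a union bound.

(b) A bucket has expected size at most $m/500$. By the Chernoff bound, we may assume that every bucket has size $p\le m/200$. The reader bits are independent of the buckets, so linear independence fails with probability at most $p2^{p-m}$.

Odlyzko's theorem [17] states that, for $p\le m-10m/\log m$, the span of $p$ random sign vectors contains a sign vector other than these and their negatives with probability $O(m^3(3/4)^m)$. This gives the second claim.

For the third, form the $p\times m$ matrix with the restricted patterns as rows. By Stiemke's alternative, it has a positive kernel vector provided that every open halfspace $\{v:\langle\lambda,v\rangle<0\}$, with $\lambda\neq0$, contains one of its columns. Each such halfspace contains a random sign vector with probability at least $1/4$, and these halfspaces have VC dimension $p$. By the $\epsilon$-net theorem [18] with $\epsilon=1/5$, the columns miss one of them with probability at most

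$$2(2em/p)^p\,2^{-m/10}\le2\cdot2^{-m/25}.$$

A union bound over buckets and reader groups proves (b).

(c) The matrices are independent copies of $uv^\top$, where $u$ and $v$ are independent uniform sign vectors. Stronger results of this kind are known [19], but a short argument suffices. It is enough to show that $uv^\top$ lies in a fixed space $V$ of dimension at most $m^2/4$ with probability at most $(m+1)2^{-m/2}$.

Take an echelon basis of $V^\perp$, reading matrix entries row by row. It has at least $3m^2/4$ pivots, so at least $m/2$ rows contain at least $m/2$ pivots each. For each such row $j$, except with probability $2^{-m/2}$, some basis matrix $B_j$ with its pivot in row $j$ has $(B_jv)_j\ne0$. The vectors $B_jv$ have distinct leading positions, so they are independent. Hence $u$ is orthogonal to all of them with probability at most $2^{-m/2}$. ∎

The rest of the proof is deterministic and uses only (a)–(c).

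### 5.2. The memory

In this subsection, all sign vectors are restricted to the memory.

**Lemma 5.2** (recognition and retrieval). *Let $r^1,\dots,r^M\in\mathbb R^{10}$. There is $\rho_0>0$ such that, for every large $K$, the memory neurons form a circuit with input $t$ and signals $y$, $h$ and $\hat r=(\hat r_1,\dots,\hat r_{10})$ with the following properties.*

1. *The set $\{t:|y(t)|\le1\}$ is a disjoint union of compact intervals $I_\xi$, one for each sign vector $\xi$. On $I_\xi$ the memory displays $\xi$, and $y$ is an affine bijection onto $[-1,1]$ whose slope has sign $\prod_j\xi_j$.*
2. *On $I_{\xi^\mu}$, both $h$ and $\hat r-r^\mu$ are affine functions of $y$ with coefficients $O(1/K)$.*
3. *On every other $I_\xi$, we have $|h|\ge\rho_0$.*

*Proof.* After an affine change of coordinates, we may assume that $r^\mu\in(0,\frac1{11})^{10}$. Append a positive eleventh coordinate so that $\sum_{l=1}^{11}r_l^\mu=1$.

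*Step 1: features from the tree.* Inject a flow of $\delta>0$ at every internal node, and an extra unit of flow at the root. Let all flow follow the pointers of $\xi$. The vector of flows arriving at the leaves is

$$f(\xi)=e_{i(\xi)}+\delta\nu(\xi),$$

where $\nu_i(\xi)$ counts the internal nodes whose pointers lead to leaf $i$. These are the $\nu_i(\xi)$ nearest ancestors of $i$, so $\nu(\xi)$ determines all the tree bits. Also, $\sum_i\nu_i(\xi)$ does not depend on $\xi$.

Fix a reader group, let $v^\mu$ be the restriction of $\xi^\mu$ to it, and let $V_\delta$ be the span of the tensors $f(\xi^\mu)\otimes v^\mu$. By Lemma 5.1(b), these tensors are independent at $\delta=0$, and $V_0^\perp$ contains a matrix with positive entries. Hence $V_\delta\to V_0$ as $\delta\to0$, and both properties persist for small $\delta$.

We claim that, for all small $\delta>0$ and all sign vectors $\xi$ and $v$,

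$$f(\xi)\otimes v\in V_\delta\quad\Longrightarrow\quad v=\pm v^\mu\ \text{ and }\ \nu(\xi)=\nu(\xi^\mu)\ \text{ for some }\mu.\tag{5.1}$$

There are finitely many pairs $(\xi,v)$, so it suffices to treat one for which the hypothesis holds along a sequence $\delta\to0$. In the limit, $e_{i(\xi)}\otimes v\in V_0$. By (b), $v=\pm v^\mu$ for some $\mu$ with $i(\xi^\mu)=i(\xi)$. Subtracting the tensor of $\xi^\mu$, dividing by $\delta$, and passing to the limit again gives

$$(\nu(\xi)-\nu(\xi^\mu))\otimes v^\mu\in V_0.$$

By (a) and (b), $v^\mu$ is not in the span of any other bucket. Thus $\nu_i(\xi)=\nu_i(\xi^\mu)$ for all $i\ne i(\xi)$. The totals agree as well, which proves (5.1). Fix a $\delta$ that works for all eleven groups.

*Step 2: interpolation.* Let $\xi_{(l)}$ be the restriction of $\xi$ to reader group $l$. For matrices $P^1,\dots,P^{11}$, define

$$R_l(\xi)=f(\xi)^\top P^l\xi_{(l)},\qquad H(\xi)=\sum_{l=1}^{11}R_l(\xi)-1.$$

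By independence, the linear equations $R_l(\xi^\mu)=r^\mu_l$ have a solution. Adding large positive elements of the spaces $V_\delta^\perp$ makes all entries of all the $P^l$ positive. Choose a generic positive solution.

Then $H(\xi)\ne0$ unless $\xi$ is a pattern. Indeed, if some $f(\xi)\otimes\xi_{(l)}$ lies outside the corresponding $V_\delta$, then $H(\xi)$ is a nonconstant affine function on the solution space, and so is generically nonzero. Otherwise, (5.1) and (a) give a single $\mu$ such that $\xi$ has the tree bits of $\xi^\mu$ and $\xi_{(l)}=\pm\xi^\mu_{(l)}$ for every $l$. In that case $H(\xi)=\sum_l\pm r_l^\mu-1$, which is negative unless $\xi=\xi^\mu$.

*Step 3: the circuit.* Number the memory neurons $1,\dots,d$, starting with the tree from the root downward and ending with the readers. Unit $j$ is $[y_{j-1}]_+$, where

$$y_0=t,\qquad y_j=K(|y_{j-1}|-\theta_j),\qquad y=y_d.$$

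The thresholds $\theta_j$ are signals of earlier units, defined as follows. A tree node $j$ sends $[y_{j-1}]_+$ to the child indicated by $+$, and $[-y_{j-1}]_+$ to the other child. At the root, $\theta_j=1+\delta$. At any other internal node, $\theta_j$ is $\delta$ plus the signal received. For a reader $j$ in group $l$, put $\theta_j=\sum_iP^l_{ij}\hat f_i$, where $\hat f_i$ is the signal received by leaf $i$.

Fix $\xi$, and put $a_j=\xi_jy_{j-1}$. Wherever all $a_j\ge0$, each $\theta_j$ is an affine function $\theta_j^\xi(a_1,\dots,a_{j-1})$, and

$$a_j=\theta^\xi_j+\xi_{j+1}a_{j+1}/K\quad(j<d),\qquad a_d=\theta_d^\xi+y/K.\tag{5.2}$$

Regard this as a linear system for $a$, with parameter $y\in[-1,1]$. At $1/K=0$ the system is unitriangular and its solution is positive. That solution has $\hat f=f(\xi)$, and $a_j=\sum_iP^l_{ij}f_i(\xi)$ at the readers.

For large $K$, the system therefore has a unique solution, which is positive, affine in $y$, and within $O(1/K)$ of this limit. Conversely, the input $t=\xi_1a_1$ produces exactly these values in the circuit. This defines the interval $I_\xi$. Every $t$ with $|y(t)|\le1$ satisfies (5.2) for some $\xi$, so it lies in one of these intervals. Induction on $j$ gives

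$$dy_j/dt=K^j\xi_1\cdots\xi_j\,(1+O(1/K))\quad\text{on }I_\xi,$$

which completes property 1.

Finally, let $\hat r_l$ be the sum of the signals $y_{j-1}$ over reader group $l$, and put $h=\sum_{l=1}^{11}\hat r_l-1$. On $I_\xi$ these are affine in $y$, and are within $O(1/K)$ of $R_l(\xi)$ and $H(\xi)$. Properties 2 and 3 follow from Step 2. ∎

### 5.3. The slope circuits

**Lemma 5.3** (prescribed slopes). *Let $c_1,\dots,c_M\in\{\pm1\}$. The neurons of a slope circuit can be connected into a circuit with inputs $(u,u')$ and a signal $S$ with the following property. When the inputs are near the codes of the two restrictions of $\xi^\mu$, the circuit displays these restrictions, and $S$ is affine with $\partial S/\partial u=c_\mu$.*

*Proof.* Take two folding chains, with inputs $u,u'$ and signals $u_i,u'_j$. For $0\le j<m$, add the term $\gamma\sum_{i=1}^mw_{ji}u_i$ to the definition of $u'_j$, and put $S=u'_m/\gamma$. As in (4.1), wherever the two chains display $\zeta$ and $\zeta'$ we have

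$$\frac{\partial S}{\partial u}=\sum_{j,i}2^{m-j+i}\,w_{ji}\;\zeta'_{j+1}\cdots\zeta'_m\;\zeta_1\cdots\zeta_i.$$

By Lemma 5.1(c), we can choose $w$ to give all the required slopes. Then take $\gamma>0$ so small that the displayed signs at the $M$ pairs of codes do not change. ∎

### 5.4. Assembling the network

Order the patterns so that $\varepsilon(\sigma_\mu)=(-1)^{\mu-1}$.

**The stored numbers.** Apply Lemma 5.3 to the first slope circuit with slopes $(-1)^\mu$. Apply it to the second with slopes $-\tau_\mu$, where $\tau_\mu$ is the product of the memory bits of $\xi^\mu$.

Since $7(\sqrt M+1)\le m$ for large $n$, the table has room for the three layers of Lemma 4.2. Put any leftover neurons in the third layer, with zero input and output.

Let $r^\mu\in\mathbb R^{10}$ consist of the following numbers:

- for each slope circuit, the two codes of $\xi^\mu$ and the value of $S$ at those codes;
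- for each layer of the table, the code of the restriction of $\xi^\mu$ to that layer.

These numbers do not depend on the weights of the memory or of the table, so we may store them using Lemma 5.2. Only nine coordinates have been used; the tenth holds the label $\mu$, and we call its retrieval signal $\hat s$. Fix $0<\rho<\min\{\rho_0/2,1/10\}$, and then take $K$ large. Let $t_\mu$ be the point of $I_{\xi^\mu}$ at which $y=0$.

**The local field.** On the plane of inputs $(s,t)$, put $e_1=s-\hat s(t)$ and $e_2=y(t)$. These are affine coordinates on

$$U_\mu=\{(s,t):t\in I_{\xi^\mu},\ |e_1|\le2\rho,\ |e_2|\le2\rho\}.$$

Feed slope circuit $i$ with its two retrieved codes, adding $e_i$ to the first. Subtract the retrieved value of $S$ from its output, and call the result $\Phi_i^{\rm loc}$. If $\rho$ was chosen small enough, the slope circuits display $\xi^\mu$ throughout $U_\mu$, and there

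$$\Phi^{\rm loc}=\big((-1)^\mu e_1,\ -\tau_\mu e_2\big)+O(1/K).\tag{5.3}$$

The error is an affine function of $e_2$ alone, with coefficients $O(1/K)$. So $\Phi^{\rm loc}$ has a unique zero $z_\mu$ in $U_\mu$, and $e_1,e_2=O(1/K)$ at this zero.

In the coordinates $(s,t)$, the Jacobian at $z_\mu$ is triangular. Its diagonal entries are $(-1)^\mu$ and a negative number, because $dy/dt$ has sign $\tau_\mu$. Thus $z_\mu$ is a sink for odd $\mu$ and a saddle for even $\mu$.

**The global field.** Apply Lemma 4.2 to $t_1,\dots,t_M$, and put

$$\Phi^*(s,t)=(\omega(s),\ \ell(s)-t).$$

The zeros of $\Phi^*$ are exactly the points $(\mu,t_\mu)$, and $\Phi^*(z)+z$ is bounded. Choose a triangle $T$ so large that $\operatorname{int}(\frac12T)$ contains every $U_\mu$, and that $\langle\Phi^*(z),z\rangle<0$ outside this interior. From now on we work in $T$.

Using six auxiliary units, define

$$g=\sum_{e\in\{e_1,e_2,h\}}\big([e-\rho]_++[-e-\rho]_+\big).$$

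These six units are strictly below threshold at each $z_\mu$ and at each $(\mu,t_\mu)$. By Lemma 5.2, $\{g\le\rho\}\subseteq\bigcup_\mu U_\mu$. We claim that

$$0<g\le\rho\quad\Longrightarrow\quad\Phi_i^{\rm loc}\,\Phi_i^*>0\ \text{ for some }i\in\{1,2\}.\tag{5.4}$$

Indeed, $|h|<\rho$ on $U_\mu$, so $g>0$ requires $|e_i|>\rho$ for some $i$. On $U_\mu$ we have $\Phi_1^*=(-1)^\mu e_1+O(1/K)$, and $\Phi_2^*=t_\mu-t$ has the sign of $-\tau_\mu e_2$. Comparing with (5.3) proves (5.4).

**Making the table display the patterns.** We now alter the table so that it displays $\xi^\mu$ at $z_\mu$, while its output changes arbitrarily little on $\{g\ge\rho/2\}$.

Let $\hat u$ be the retrieved code for one layer. For large $\Lambda$, put

$$\beta=[1-2g/\rho]_+,\qquad v_0=[\hat u+2-\Lambda g]_+-2\beta.$$

Then $(\beta,v_0)=(1,\hat u)$ at each $z_\mu$, and $(\beta,v_0)=(0,0)$ on $\{g\ge\rho/2\}$. We compute these signals through the identity $[a]_+=a+[-a]_+$, so that the units involved are silent at the $z_\mu$. For all three layers together, this takes four auxiliary units.

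Suppose the layer has units $[p_1]_+,\dots,[p_k]_+$. For large $B$, put $B_j=B^{k+1-j}$, and replace these units by

$$X_j=[p_j+B_jv_{j-1}]_+,\qquad v_j=4X_j/B_j-2v_{j-1}-\beta.$$

Let $B\to\infty$. At $z_\mu$, the recursion tends to $v_j=2|v_{j-1}|-1$. This is a folding chain whose input is within $O(1/K)$ of the correct code, so the layer displays $\xi^\mu$. On $\{g\ge\rho/2\}$, induction gives $v_j=O(1/B_j)$ and $X_j=[p_j]_++O(1/B)$, uniformly.

Carry this out for the three layers in order, choosing a new $B$ each time. The output of the table is now a field $\widetilde\Phi$ that is as close to $\Phi^*$ as we wish on the compact set $\{g\ge\rho/2\}$. We can therefore arrange that:

- $\widetilde\Phi\ne0$ on $\{g\ge\rho\}$;
- $\langle\widetilde\Phi(z),z\rangle<0$ on $T\setminus\operatorname{int}(\frac12T)$;
- (5.4) holds with $\widetilde\Phi$ in place of $\Phi^*$ on $\{\rho/2\le g\le\rho\}$.

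**Joining the two fields.** Let $R=\Lambda'[\rho-g]_+$, computed from the auxiliary unit $[g-\rho]_+$. Choose $\Lambda'$ so large that $R>|\widetilde\Phi_i-\Phi_i^{\rm loc}|$ on $\{g\le\rho/2\}$ for $i=1,2$. With four more auxiliary units, define

$$\Phi_i=\Phi_i^{\rm loc}+[\widetilde\Phi_i-\Phi_i^{\rm loc}-R]_+-[\Phi_i^{\rm loc}-\widetilde\Phi_i-R]_+.$$

On $\{g\le\rho/2\}$ we have $\Phi=\Phi^{\rm loc}$, whose only zeros there are the $z_\mu$. On $\{g\ge\rho\}$ we have $\Phi=\widetilde\Phi\ne0$. In the remaining region, each $\Phi_i$ lies between $\Phi_i^{\rm loc}$ and $\widetilde\Phi_i$, and for some $i$ these have the same strict sign. Hence the zeros of $\Phi$ in $T$ are exactly $z_1,\dots,z_M$.

At $z_\mu$, the neurons $[n]$ display $\xi^\mu$, and all $6+4+1+4=15$ auxiliary units are strictly below threshold. The Jacobian there is that of $\Phi^{\rm loc}$. Lemma 4.1 now gives the required TLN on $n+18$ neurons. ∎

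## 6. Proof of Theorem 3.4 (survival)

Necessity follows from parity, because an index depends only on $W_\sigma$. For sufficiency, let the given TLN have $n$ neurons and $b=\mathbf 1$. We may assume that $\mathcal F\ne\operatorname{FP}(W,b)$, and hence $n\ge2$. Put $A=I-W$ and $\pi(p)=-Ap$. Write $x^\sigma$ for the fixed point with support $\sigma$, and $p^\sigma\in\Delta$ for its normalization.

We first remove the unwanted fixed points by an arbitrary continuous inhibition. We then produce that inhibition with neurons.

### 6.1. Cancelling equilibria

We use Hopf's extension theorem in the following form [20, Ch. 5]. Let $U\subseteq\mathbb R^d$ be open and connected, and let $v:U\to\mathbb R^d$ be continuous, with compact zero set and degree zero. Then $v$ can be changed on a compact subset of $U$ so that it has no zeros.

**Lemma 6.1.** *There is a continuous $\psi:\Delta\to\mathbb R^n_{\ge0}$, vanishing near the points $p^\sigma$ with $\sigma\in\mathcal F$, such that these points are the only equilibria of $\pi-\psi$.*

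*Proof.* The equilibria of $\pi$ are the fixed points of $f(p)=\operatorname{proj}_\Delta(p+\pi(p))$. By strictness, $f$ maps a neighborhood of $p^\sigma$ into the face $\sigma$. Its fixed point index there is thus the sign of

$$\det\big(\Pi A_\sigma|_{\mathbf 1^\perp}\big)=\frac{\mathbf 1^\top\operatorname{adj}(A_\sigma)\mathbf 1}{|\sigma|}=\frac{\det A_\sigma}{|\sigma|}\sum_ix_i^\sigma,$$

which is $\operatorname{idx}(\sigma)$.

Let $B$ be a union of small disjoint closed balls about the $p^\sigma$ with $\sigma\in\mathcal F$, containing no other equilibria. The set $U=\operatorname{int}\Delta\setminus B$ is connected if $n\ge3$. It is also connected if $n=2$. In that case, alternation and parity show that $\{1,2\}\in\mathcal F$ would force $\mathcal F=\operatorname{FP}(W,b)$.

Let $p_0$ be the barycenter of $\Delta$, let $\eta(p)=\min\{1,\operatorname{dist}(p,B)\}$, and put $f_1=(1-\eta)f+\eta p_0$. This map equals $f$ on $B$, and sends all other points into $\operatorname{int}\Delta$. Its fixed points outside $B$ thus form a compact subset of $U$. A self-map of $\Delta$ has total index $1$, so their total index is

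$$1-\sum_{\sigma\in\mathcal F}\operatorname{idx}(\sigma)=0.$$

By Hopf's theorem, we can change the tangent vector field $f_1(p)-p$ on a compact subset of $U$ so that it has no zeros in $U$. Regarded as a payoff, the resulting field $\pi'$ has only the desired equilibria.

On $B$ we have $\pi'(p)=f(p)-p$. For every convex combination $\pi''$ of $\pi'(p)$ and $\pi(p)$, the projection of $p+\pi''$ is still $f(p)$. We may therefore interpolate inside $B$, without changing the equilibria, so that $\pi'=\pi$ near the centers. Finally, put $\psi=\pi-\pi'-\min_i(\pi_i-\pi_i')\,\mathbf 1$. ∎

Let $X=\{x^\sigma:\sigma\in\mathcal F\}$, and extend $\psi$ to a function $\Psi$ on $\mathbb R^n_{\ge0}$ that is homogeneous of degree one. The solutions of

$$x=[Wx+\mathbf 1-\Psi(x)]_+\tag{6.1}$$

are exactly the points of $X$, since every solution normalizes to an equilibrium of $\pi-\psi$. Multiply $\Psi$ by a cutoff that vanishes near $0$ and equals $1$ outside a small ball. This creates no solutions, because the right side of (6.1) is close to $\mathbf 1$ in that ball.

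For any nonnegative function in place of $\Psi$, all solutions of (6.1) lie in the compact set

$$C=\{x\ge0:(Ax)_i\le1\text{ whenever }x_i>0\}.$$

### 6.2. Realizing the inhibition

Call an affine function $u(x)=\beta-\langle a,x\rangle$ *admissible* if $\beta>0$, all entries of $a$ are positive, and $u<0$ on $X$. Such a function can be the input to a new competitive neuron that is silent on $X$.

**Lemma 6.2.** *Every $x_0\in C\setminus(X\cup\{0\})$ has a neighborhood on which the following holds. Any nonnegative continuous function with compact support in the neighborhood is a uniform limit of nonnegative combinations of rates of new neurons. These neurons form a competitive feedforward circuit with input $x$, and are strictly below threshold on $X$. The approximations are supported in the neighborhood.*

*Proof.* We first show that $x_0\notin\operatorname{conv}(X)+\mathbb R^n_{\ge0}$. Suppose that $x_0=\sum_\sigma\lambda_\sigma x^\sigma+r$ is such a representation, and let $\tau$ be the support of $x_0$. We have $Ax^\sigma\ge\mathbf 1$ and $Ar\ge0$, while $Ax_0\le\mathbf 1$ on $\tau$. So on $\tau$ we get $Ax_0=\mathbf 1$, and $Ax^\sigma=\mathbf 1$ whenever $\lambda_\sigma>0$. These vectors are all supported in $\tau$, and $A_\tau$ is invertible. Hence $x_0\in X$, a contradiction.

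By strict separation, there is a nonempty open set of positive vectors $a$ with $\langle a,x_0-x^\sigma\rangle<0$ for all $\sigma\in\mathcal F$. Choose a basis $a_1,\dots,a_n$ from this set. For $x_1$ near $x_0$ and small $\eta>0$, the functions $u_l(x)=\langle a_l,x_1-x\rangle$ are admissible, and so is $\eta+\sum_lu_l$.

Introduce $n$ neurons with rates $[u_l]_+$, and one more with rate

$$\Big[\eta+\sum_lu_l-2\sum_l[u_l]_+\Big]_+=\Big[\eta-\sum_l|u_l|\Big]_+.$$

All connections here are inhibitory, and all these neurons are strictly below threshold on $X$. The last rate is a bump of diameter $O(\eta)$, centered at $x_1$, whose shape does not depend on $x_1$. Convolving the given function with the normalized bump and taking Riemann sums gives the required approximations. ∎

The compact set $C\cap\operatorname{supp}\Psi$ avoids $X\cup\{0\}$. Cover it by finitely many neighborhoods from Lemma 6.2 whose closures avoid $X$. Choose an open set $O\supseteq X$ that is disjoint from them and contains no other fixed point of $(W,b)$.

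Using a partition of unity and Lemma 6.2, approximate $\Psi$ uniformly on $C$ by a function $\Psi'$ that vanishes on $O$, and whose coordinates are nonnegative combinations of rates of new neurons. Equation (6.1) has no solution on the compact set $C\setminus O$. For a close enough approximation, its solution set with $\Psi'$ in place of $\Psi$ is therefore still $X$.

Let the new neurons inhibit the original ones with the coefficients of $\Psi'$. The enlarged network is competitive. Its fixed points are exactly the points of $X$, extended by zeros, and they are regular.

Each determinant in the definition of nondegeneracy is a polynomial in the new weights, and is nonzero when those weights vanish. A small generic perturbation of the new weights, keeping them nonpositive, thus makes the network nondegenerate. By Lemma 2.1, the supports do not change. ∎

## 7. Discussion

We have shown that the parity theorem of [1, 2] comes close to a complete description of the fixed point supports of competitive TLNs. It is the only constraint on which fixed points of a subnetwork can remain as the fixed points of a larger one. For typical families of up to $cn^2$ sets, it is the only constraint on realization with 18 auxiliary neurons, and a count of parameters rules out typical families with more than $(1+o(1))n^2$ sets. Proposition 3.7 shows that, up to duplication of neurons, networks defined by graphs have the same repertoire of supports.

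The networks of Theorem 3.1 are finely tuned, and some fine tuning is unavoidable. A typical family of $cn^2$ sets carries on the order of $n^3$ bits, so any realization on $n+O(1)$ neurons needs $\Omega(n)$ bits per synapse. Our results also concern fixed points only. They do not bound the sizes of basins, and they do not exclude periodic or chaotic attractors.

Three questions remain open. The first is whether the 18 auxiliary neurons can be removed altogether. The second is the constant in the quadratic threshold, which we have placed between $10^{-6}$ and $1$. The third is the number of silent neurons needed in Theorem 3.4, for which our compactness argument gives no bound.
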